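\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D}
\newcommand{\MB}{\mathrm{MB}}
\newcommand{\BE}{\mathrm{BE}}
\newcommand{\dep}{\operatorname{dep}}

\title{\bf Sharp Limits of the Model-based Bootstrap for Policy Evaluation with a Random Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The model-based bootstrap measures the uncertainty of a policy value by regenerating episodes from a fitted Markov decision process (MDP). Wang, Li, Wu and Jing (2026) prove its consistency for a fixed horizon. They also report good performance in a stationary environment with a random horizon, which their theory does not cover. We determine how far the guarantees extend to such environments. Consider $n$ on-policy episodes, $S$ states, and expected remaining episode length at most $H$. When transition counts are pooled over steps, the worst-case excess of the model-based estimate of the return variance over the episode-bootstrap estimate has exact order
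\[
H^2\Lambda,\qquad \Lambda=\min\{\sqrt H,\ \log(1+S/n)\}.
\]
For returns with standard deviation of order $H$, the bootstrap is uniformly consistent if and only if $S=o(n)$. Its confidence intervals remain valid up to $\Lambda=o(\sqrt n/\log^4n)$, although they can be too long by a factor of order $\sqrt\Lambda$. Once $\Lambda/\sqrt n\to\infty$, their worst-case coverage tends to zero. The episode bootstrap is consistent in all these regimes.

\medskip
\noindent{\it Keywords}: Bootstrap, coverage, loop measure, Markov decision process, policy evaluation, random horizon.
\end{abstract}

\section{Introduction}

An estimate of a policy's value is of limited use without a measure of its error, and the bootstrap is a common way to obtain one from logged data \cite{Hanna,Hao}. The bootstrap by episodes (BE) resamples whole episodes. The model-based bootstrap (MB) of Wang, Li, Wu and Jing \cite{Wang} fits a tabular MDP and simulates new episodes from it, so that transitions from different episodes are recombined.

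The theorems of \cite{Wang} give distributional consistency, asymptotic coverage and variance consistency for a fixed time-inhomogeneous MDP with a fixed horizon. One of the two experiments in that paper uses Cliff-walking, a stationary MDP that runs until termination. There, too, the on-policy variance estimates of MB are more accurate than those of BE. But a stationary model has a feature that the theory excludes. An episode can return to a state, and a regenerated episode can then reuse one observed transition many times.

Bootstrapping from a fitted transition matrix goes back to Kulperger and Prakasa Rao \cite{KP} and Athreya and Fuh \cite{AF}. For resampling of regeneration cycles, see Bertail and Cl\'emen\c con \cite{BC}. Su, Banerjee and Klabjan \cite{Su} prove consistency of a model-based bootstrap with pooled counts for controlled chains. These results concern a fixed chain. For point estimation, Gr\"unew\"alder and Obermayer \cite{GO} showed that the maximum likelihood and optimal unbiased value estimators agree on acyclic processes and can differ on cyclic ones.

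The closest work is a recent preprint on countable chains \cite{TC}. It compares plug-in quantities with conditional means given the transition counts, and describes their difference through the weights of loops and the probabilities that a cycle meets them. Our starting identity, Lemma~\ref{lem:id}, is of the same kind. We have seen only part of \cite{TC}, and we claim no priority for this identity or for the sign of the bias that it implies. We are not aware of earlier matching bounds in $(n,S,H)$ or of earlier coverage thresholds.

In this paper, we study MB uniformly over stationary terminating MDPs, with no assumption on mixing or on the smallest visitation probability. Our contributions are the following.
\begin{itemize}
\item[(1)] We find the worst-case variance inflation of MB up to absolute constants, for all $n$, $S$ and $H$. It is $H^2\Lambda$, where $\Lambda=\min\{\sqrt H,\log(1+S/n)\}$.
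\item[(2)] We bound every moment of a regenerated episode. The dependence on $S$ and $H$ is sharp when $S\ge n^2$. The main step is a pair of bounds on how deeply the loops of an arbitrary Markov chain can be nested.
\item[(3)] We show that uniform consistency holds exactly when $S=o(n)$, and that coverage breaks down at $\Lambda\approx\sqrt n$, up to a factor $\log^4n$. Beyond that point we construct single-action MDPs on which the coverage tends to zero at every nominal level.
\end{itemize}

Section~\ref{sec:pre} fixes the model. Section~\ref{sec:main} states the results, Section~\ref{sec:ex} describes the extremal environments, and Section~\ref{sec:con} concludes. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}

Consider a stationary MDP with finitely many states and actions, an initial state $o$ and a terminal state $\dagger$, run under a stationary policy $\pi$. Rewards lie in $[0,1]$ and, for notational convenience, take finitely many values. A \emph{transition} $e=(s,a,r,s')$ has tail $e^-=s$, head $e^+=s'$, reward $r(e)$, and probability $p(e)$ given its tail. For a path $\omega$, let $|\omega|$ be its number of transitions, $p(\omega)$ the product of their probabilities, and $r(\omega)$ the sum of their rewards. A path is \emph{closed at $z$} if it starts and ends at $z$.

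An episode $\xi$ runs from $o$ to $\dagger$. Its length is $T=|\xi|$, and its return $G=r(\xi)$ has mean $v$ and variance $\sigma^2$. For $S\ge2$ and $H\ge4$, let $\mathfrak M(S,H)$ be the class of such models with at most $S$ non-terminal states and $\E_sT\le H$ from every starting state $s$. Since $T^m\le m!\,\#\{0\le t_1\le\dots\le t_m<T\}$, the Markov property gives
\begin{equation}\label{eq:kac}
\E_sT^m\le m!\,H^m,\qquad\text{and hence}\qquad \Pp(T>uH)\le2e^{-u/2}.
\end{equation}
The letters $c,C$ denote positive absolute constants that may change from line to line.

\paragraph{Bootstrap procedures.} The data $\cD$ are $n$ independent episodes with returns $G_1,\dots,G_n$ and mean return $\hat v$. Let $\cT$ be the list of all observed transitions, in uniformly random order, and let $N_s$ count its entries with tail $s$.
\begin{itemize}
\item {\bf BE} resamples episodes. It estimates $\sigma^2$ by $\hat\sigma_\BE^2=n^{-1}\sum_i(G_i-\hat v)^2$.
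\item {\bf MB} starts at $o$ and, at each state $s$, follows a uniformly chosen entry of $\cT$ with tail $s$, until it reaches $\dagger$. Let $T^*$ and $G^*$ be the length and return of this episode. MB estimates $\sigma^2$ by $\hat\sigma^2_\MB=\operatorname{Var}^*(G^*)$.
\end{itemize}
Here $\Pp^*$, $\E^*$ and $\operatorname{Var}^*$ are conditional on the data, whereas $\Pp$ and $\E$ average over everything.

This is the procedure of \cite{Wang} with the policy estimated from counts, and with counts pooled over steps. Estimating the policy changes nothing when $\pi$ is deterministic. The paper \cite{Wang} does not specify how counts are formed in Cliff-walking. Pooling is the maximum likelihood choice for a stationary model, it is used in \cite{Su}, and it is forced when transitions carry no step index.

A regenerated episode terminates, because every observed state has an observed path to $\dagger$. The vector $(N_s/n)_s$ solves the occupation equations of the fitted chain. Each entry of $\cT$ is therefore used $1/n$ times on average, and $\E^*G^*=\hat v$. In particular, the Monte Carlo and Plug-in estimators coincide in this setting, and so do their bootstrap versions.

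Let $\hat v^*$ be the mean return of $n$ independent regenerated episodes, and let $q_\delta$ be the lower $\delta$-quantile of $\hat v^*-\hat v$ under $\Pp^*$. The interval of \cite{Wang} is
\[
\mathrm{CI}(\delta)=[\hat v-q_{1-\delta/2},\ \hat v-q_{\delta/2}].
\]

\paragraph{Goal.} We seek the worst-case behavior of $\hat\sigma_\MB^2$ and $\mathrm{CI}(\delta)$ over $\mathfrak M(S,H)$. The answers involve
\[
\Lambda=\min\{\sqrt H,\log(1+S/n)\},\qquad L=\min\{\sqrt H,\log(2S)\}\le\Lambda+\log(2n).
\]

\section{Limits of the Model-based Bootstrap}\label{sec:main}

\subsection{Variance estimation}

Define
\[
\tilde\sigma^2=\E[\hat\sigma^2_\BE\mid\cT],\qquad R=\hat\sigma_\MB^2-\tilde\sigma^2.
\]
By Jensen's inequality and the fourth moment bound in \eqref{eq:kac},
\begin{equation}\label{eq:rb}
\E|\tilde\sigma^2-\sigma^2|\le\E|\hat\sigma_\BE^2-\sigma^2|\le CH^2/\sqrt n .
\end{equation}
Any larger error of MB must therefore come from $R$.

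Read the episodes one after another. For a visited non-terminal state $z$, let $U_z$ be the set of non-terminal states not seen before the first visit to $z$; thus $z\in U_z$. The \emph{block} $I_z$ is the path from the first visit to $z$ up to the last visit to $z$ before that episode leaves $U_z$. It consists of $K_z\ge0$ excursions $J_{z,1},\dots,J_{z,K_z}$ from $z$ to $z$. Let $h(\omega)$ be the probability that one episode visits some state of the path $\omega$.

\begin{lemma}[Loop representation]\label{lem:id}
For arbitrary real rewards attached to the entries of $\cT$,
\begin{equation}\label{eq:id}
nR=\E\Big[\sum_z\Big(r(I_z)^2+\sum_{l\le K_z}r(J_{z,l})^2\Big)\,\Big|\,\cT\Big]\ge0.
\end{equation}
For the rewards of the model, summing over nonempty paths $\omega$ closed at any state,
\begin{equation}\label{eq:loop}
n\,\E R=2\sum_\omega\frac{p(\omega)}{|\omega|}\,r(\omega)^2\,\{1-(1-h(\omega))^n\}.
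\end{equation}
\end{lemma}

\begin{theorem}[Sharp variance inflation]\label{thm:var}
For all $n\ge1$, $S\ge2$ and $H\ge4$,
\[
cH^2\Lambda\ \le\ \sup_{\mathfrak M(S,H)}\E\big[\hat\sigma^2_\MB-\hat\sigma^2_\BE\big]\ \le\ CH^2\Lambda .
\]
The lower bound holds for MDPs with a single action and rewards in $\{0,1\}$.
\end{theorem}

\begin{remark}
The expectation in the theorem is $\E R$. By \eqref{eq:rb} and $R\ge0$, we have $\E|\hat\sigma_\MB^2-\sigma^2|=\E R+O(H^2/\sqrt n)$. Hence, as soon as $n\to\infty$ and $S/\sqrt n\to\infty$, the worst-case variance error of MB is of larger order than that of BE. The advantage observed in Cliff-walking cannot hold in general.
\end{remark}

A variance that is too large does not by itself make a bootstrap interval conservative, since it may come from episodes that are almost never regenerated. The next theorem controls such episodes.

\begin{theorem}[Moments of a regenerated episode]\label{thm:mom}
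For every model in $\mathfrak M(S,H)$, every $n$ and every integer $m\ge2$,
\[
\E[(G^*)^m]\le\E[(T^*)^m]\le(Cm)^{4m}H^mL^{m-1}.
\]
If $\Lambda\ge48$, some model in $\mathfrak M(S,H)$ has $\E[(G^*)^m]\ge c^mH^m\Lambda^{m-1}$ for all $m\ge2$.
\end{theorem}

\subsection{Distributional consistency and coverage}

Fix $\delta\in(0,1)$ and $\kappa\in(0,1/4]$. Let $n\to\infty$, with $S=S_n$ and $H=H_n$ arbitrary. Call a sequence of models in $\mathfrak M(S_n,H_n)$ \emph{admissible} if $\sigma\ge\kappa H_n$ for every $n$.

\begin{theorem}[Three regimes]\label{thm:cov}
The following statements hold.
\begin{enumerate}
\item Consistency: the convergence
\[
\sup_t\Big|\Pp^*\big(\sqrt n(\hat v^*-\hat v)\le t\big)-\Pp\big(\sqrt n(\hat v-v)\le t\big)\Big|\xrightarrow{p}0
\]
holds along every admissible sequence if and only if $S=o(n)$.
\item Conservative coverage: suppose that $\Lambda=o(\sqrt n/\log^4n)$. Along every admissible sequence,
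\[
\liminf_n\Pp(v\in\mathrm{CI}(\delta))\ge1-\delta,\qquad |\mathrm{CI}(\delta)|=O_p\big(\sigma\sqrt{(1+\Lambda)/n}\big).
\]
If also $\Lambda\to\infty$, there is an admissible sequence along which the length has exactly this order in probability and the coverage tends to one.
\item Failure: if $\Lambda/\sqrt n\to\infty$, there is an admissible sequence along which
\[
\Pp(v\in\mathrm{CI}(\delta))\to0 .
\]
The same holds for the percentile interval $[\hat v+q_{\delta/2},\hat v+q_{1-\delta/2}]$.
\end{enumerate}
\end{theorem}

\begin{remark}
Either $H=o(n/\log^8n)$ or $\log S=o(\sqrt n/\log^4n)$ suffices for valid coverage, with no restriction on the other parameter. Coverage can vanish when $H/n\to\infty$ and $\log S/\sqrt n\to\infty$ together. By \eqref{eq:kac}, \eqref{eq:rb} and the Berry--Esseen theorem, BE is consistent along every admissible sequence.
\end{remark}

\begin{remark}
The failure is not caused by a lack of information in $\cT$. Reassemble its entries uniformly at random into $n$ episodes, using each entry exactly once, as in the shuffling method of \cite{Kandel}. The result has the same law as $\cD$ (see Appendix~\ref{app:id}), so BE applied to it is consistent. In the setting of the theorems of \cite{Wang}, states are indexed by the step. All blocks are then empty and $R=0$. With a deterministic or estimated policy, \eqref{eq:rb} then shows that the on-policy MB variance estimate is at least as accurate as that of BE for every $n$.
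\end{remark}

\section{Worst-case Environments}\label{sec:ex}

Both environments have one action. Self-loops have reward $1$, and all other transitions have reward $0$. A state \emph{holds with mean $\mu$} if it has a self-loop of probability $\mu/(1+\mu)$. The number of self-loops per arrival then has mean $\mu$ and variance $\mu(1+\mu)$.

\subsection{The star}

From $o$, move to one of $b=\min\{S-1,n\}$ states chosen uniformly. That state holds with mean $H/2$, and then the episode terminates.

\begin{lemma}\label{lem:star}
The star belongs to $\mathfrak M(S,H)$ and has $\sigma\ge H/2$. Moreover, $\E R\ge\sigma^2b/n$ and $\E R^2\le CH^4$.
\end{lemma}

\subsection{The forest}

Assume $\Lambda\ge48$, and let $k$ be the largest multiple of $4$ with $k\le\Lambda/3$. Then $k\ge16$ and $k\ge\Lambda/4$. Take $n$ complete binary trees of depth $k$, one further state $w$, and a parameter $\alpha\in(0,1]$.
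\begin{itemize}
\item From $o$, move to a uniformly chosen root with probability $\alpha$, and to $w$ otherwise.
\item The state $w$ holds with mean $H/2$, and then the episode terminates.
\item From a root, terminate with probability $1/(k+1)$. Otherwise move to a uniformly chosen child.
\item From any other internal vertex, move to the parent with probability $1/2$ and to each child with probability $1/4$.
\item A leaf holds with mean $H/(4k)$, and then the chain moves to its parent.
\end{itemize}
A real episode that enters a tree makes about $k$ excursions from the root, and each reaches a leaf with probability $1/k$. It therefore reaches a leaf with probability bounded away from zero. A regenerated episode, however, must follow one of the few branches along which the data reached a leaf.

\begin{lemma}\label{lem:forest}
The forest belongs to $\mathfrak M(S,H)$ and has $\sigma\ge H/4$. An episode that enters a tree has mean return $H/4$. If $\hat\beta$ is the $\Pp^*$-probability that a regenerated episode reaches a leaf, then
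\[
\E\hat\beta\le48\alpha/k .
\]
\end{lemma}

MB preserves the mean reward at the leaves. It thus makes this reward about $k$ times rarer and $k$ times larger. With $\alpha=1$, this inflates the variance. With $\sqrt n\ll n\alpha\ll k$, the leaf reward is absent from a typical bootstrap sample, although its contribution to $\hat v$ far exceeds the standard error. The whole interval is then displaced.

\section{Conclusions}\label{sec:con}

With a random horizon and pooled counts, the worst-case behavior of the model-based bootstrap is governed by $\Lambda=\min\{\sqrt H,\log(1+S/n)\}$. The method is uniformly consistent exactly when $\Lambda\to0$. It is conservative until $\Lambda$ approaches $\sqrt n$, and it can lose all coverage after that.

Three limitations remain. The coverage threshold is located only up to a factor $\log^4n$. Zero coverage requires a very large state space, so in small environments the relevant effect is the variance inflation. Finally, our upper bounds are on-policy. The counterexamples also limit off-policy guarantees, since the behavior policy may equal the target policy, but distribution shift may cause further losses.

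\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:id}}\label{app:id}

The determinant calculation extends Whittle's formula \cite{Whittle}. Averaging determinants over random permutations is also used in \cite{HPS}. For the loop measure $p(\omega)/|\omega|$ and its relation to Eulerian networks, see \cite{LL,LeJan}.

\emph{Step 1: matchings.} Treat the entries of $\cT$ as distinct edges, and add $n$ numbered start edges from $\dagger$ to $o$. Every state now has equal in-degree and out-degree, with $N_\dagger=n$. A \emph{matching} chooses, at each non-terminal state, a bijection from incoming to outgoing edges. It splits $\cT$ into $n$ numbered episodes and some closed circuits. Let $\Omega_j$ be the set of matchings with $j$ circuits. Each element of $\Omega_0$ corresponds to one data set together with one ordering of its transitions, and this pair has probability $\prod_{e\in\cT}p(e)/|\cT|!$. Given $\cT$, the true matching is therefore uniform on $\Omega_0$.

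\emph{Step 2: a determinant.} Choose independent uniform bijections at all states, including $\dagger$. They form a permutation $\tau$ of the edges. Put $w_e=e^{\theta r(e)}$ for $e\in\cT$ and $w_e=u$ for start edges. Let $A_\tau(e,f)=w_e\mathbf 1\{\tau(e)=f\}$, and let $\bar A$ be its average over $\tau$.

Every principal minor of $\bar A$ is the average of the corresponding minor of $A_\tau$. If the indexing edges have distinct heads, this holds because the rows are independent. If two of them, $e$ and $e'$, have the same head, both sides vanish: the two rows of $\bar A$ are proportional, and exchanging $\tau(e)$ with $\tau(e')$ reverses the sign of the minor of $A_\tau$. Consequently,
\[
\det(I-\bar A)=\E_\tau\det(I-A_\tau)=\E_\tau\prod_{\text{cycles }\gamma\text{ of }\tau}\Big(1-\prod_{e\in\gamma}w_e\Big).
\]
By $\det(I-XY)=\det(I-YX)$, the left side equals $\det(I-W)$, where $W(s,s')=\sum_{e:s\to s'}w_e/N_s$. Let $W_0$ be the restriction of $W$ to non-terminal states. For small $\theta$, the Schur complement formula gives
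\[
\det(I-W)=\det(I-W_0)\,(1-u\,\E^*e^{\theta G^*}).
\]
The bijection at $\dagger$ joins a given episode to its own start edge with probability $1/n$. Comparing the coefficients of $u^0$ and $u^1$, we obtain
\[
\E^*e^{\theta(G^*-\hat v)}-1=
\frac{\sum_{\text{matchings}}\frac1n\sum_i(e^{\theta(G_i-\hat v)}-1)\prod_\gamma(1-e^{\theta r(\gamma)})}
{\sum_{\text{matchings}}\prod_\gamma(1-e^{\theta r(\gamma)})},
\]
where $G_i$ and $\gamma$ now denote the returns and circuits of the matching.

We have $\sum_i(G_i-\hat v)=-\sum_\gamma r(\gamma)$. Up to $O(\theta^3)$, a matching thus contributes $\theta^2\hat\sigma_\BE^2/2$ to the numerator if it has no circuit, $\theta^2r(\gamma)^2/n$ if it has one, and zero otherwise. The denominator is $|\Omega_0|+O(\theta)$. Hence
\[
nR=\frac2{|\Omega_0|}\sum_{\Omega_1}r(\gamma)^2 .
\]

\emph{Step 3: inserting the circuit.} The circuit of a matching in $\Omega_1$ shares a state with its episodes, since every observed state is reachable from $o$. Let $z$ be the first such state in reading order, and suppose that the circuit passes through $z$ exactly $l$ times. Open it at any of these passages and insert it at the first visit to $z$. This gives a matching in $\Omega_0$ in which the circuit has become $J_{z,1}\cdots J_{z,l}$. Conversely, for any matching in $\Omega_0$ and any $1\le l\le K_z$, cutting out these excursions reverses the operation. Therefore
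\begin{equation}\label{eq:cut}
nR=2\,\E\Big[\sum_z\sum_{l\le K_z}\frac1l\,r(J_{z,1}\cdots J_{z,l})^2\,\Big|\,\cT\Big].
\end{equation}
For fixed $z$, permuting the excursions in $I_z$ preserves the uniform law on $\Omega_0$. Write $K=K_z$ and $Y_i=r(J_{z,i})$. The inner sum, averaged over these permutations, is
\[
\sum_{l\le K}\frac1l\Big\{\frac lK\sum_iY_i^2+\frac{l(l-1)}{K(K-1)}\sum_{i\ne j}Y_iY_j\Big\}
=\frac12\Big\{\Big(\sum_iY_i\Big)^2+\sum_iY_i^2\Big\},
\]
where the cross term is absent if $K=1$. This proves \eqref{eq:id}.

\emph{Step 4: expectation.} Let $F\ge0$ be a function of closed paths that is invariant under rotation. Let $l_z(\omega)$ count the transitions of $\omega$ with tail $z$. Given the data up to the first visit to $z$, the Markov property shows that $\sum_{l\le K_z}l^{-1}F(J_{z,1}\cdots J_{z,l})$ has mean
\[
\sum_{\omega\subset U_z\text{ closed at }z}\frac{p(\omega)F(\omega)}{l_z(\omega)}
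=\sum_{\omega\subset U_z\text{ closed},\ z\in\omega}\frac{p(\omega)F(\omega)}{|\omega|}.
\]
Both sums are over nonempty paths, and the equality follows by rotation. A closed path that meets the data appears on the right for exactly one $z$, namely its first-visited state. Thus
\begin{equation}\label{eq:F}
\E\sum_z\sum_{l\le K_z}\frac1lF(J_{z,1}\cdots J_{z,l})=\sum_\omega\frac{p(\omega)}{|\omega|}F(\omega)\{1-(1-h(\omega))^n\}.
\end{equation}
Taking $F=r^2$ and using \eqref{eq:cut} gives \eqref{eq:loop}. \qed

\subsection{Paths that meet the data}

Let $\Gamma(y,x)=\sum_{\omega:y\to x}p(\omega)$ be the expected number of visits to $x$ from $y$, and put $d_x=\Gamma(o,x)$. The next proof uses level sets of $\Gamma(\cdot,x)$, in the spirit of \cite{BGL}. We set $d\log(1+a/d)=0$ at $d=0$.

\begin{lemma}\label{lem:meet}
In a terminating chain with $\Gamma(x,x)\le H$, for all $y$ and $n$,
\[
\sum_{\omega:y\to x}p(\omega)\min\{1,nh(\omega)\}\le2nd_x\log\Big(1+\frac H{nd_x}\Big).
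\]
\end{lemma}

\begin{proof}
Let $g(\omega)$ be the minimum of $\Gamma(s,x)$ over the states $s$ of $\omega$. It is positive when $p(\omega)>0$. Stopping an episode when it first meets $\omega$ shows that $d_x\ge h(\omega)g(\omega)$. This settles the case $d_x=0$.

The paths with $g(\omega)\le u$ have total weight at most $u$, as one sees by splitting each at its first state $s$ with $\Gamma(s,x)\le u$. All paths together have weight $\Gamma(y,x)\le\Gamma(x,x)\le H$. The sum in the lemma is therefore at most
\[
\int_0^1\sum_\omega p(\omega)\mathbf 1\Big\{g(\omega)\le\frac{nd_x}t\Big\}dt
\le\int_0^1\min\Big\{H,\frac{nd_x}t\Big\}dt
\le\int_0^1\frac{2\,dt}{1/H+t/(nd_x)},
\]
which equals the stated bound.
\end{proof}

The function $d\mapsto d\log(1+a/d)$ is concave and increasing. Hence, for at most $S$ numbers $d_x$ with sum at most $\ell$,
\begin{equation}\label{eq:conc}
\sum_xd_x\log(1+a/d_x)\le\ell\log(1+aS/\ell).
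\end{equation}

\subsection{The nesting depth of an episode}

In this subsection $n=1$. Let $D_t$ be the number of blocks that contain the transition at time $t$. These blocks are nested: if $y\ne z$ is first visited inside $I_z$, then $I_y$ avoids $z$, so it ends before $I_z$ does.

For a path with states $x_0,x_1,\dots$, call a time interval $[i,j]$ with $i<j$ a \emph{pocket} if $x_i=x_j$ and none of $x_i,\dots,x_j$ occurs before time $i$. Let $\dep(\omega)$ be the largest number of nested pockets of $\omega$ with distinct left endpoints. Nonempty blocks are pockets, so $D_t\le\dep(\xi)$. The following bound is analogous to universal height bounds for branching processes \cite{AB}.

\begin{lemma}\label{lem:height}
In every terminating chain, for all $u\ge1$ and $k\ge0$,
\[
\Pp(\dep(\xi)\ge k,\ T\le u)\le13\,e^{-k/(2\sqrt u)}.
\]
\end{lemma}

\begin{proof}
It suffices to treat integers $k\ge1$. We use the last-exit decomposition that underlies loop erasure \cite{LL}. An excursion from $z$ inside a set $U$ has a unique form $e_0\omega_1e_1\cdots\omega_me_m$, with $m\ge0$, subject to two conditions. First, $\gamma=e_0\cdots e_m$ is a simple cycle through $z,y_1,\dots,y_m$. Second, $\omega_i$ is closed at $y_i$ and lies in $U_i=U\setminus\{z,y_1,\dots,y_{i-1}\}$. We call the $\omega_i$ \emph{subloops}. An episode decomposes in the same way along a self-avoiding path from $o$ to $\dagger$.

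A pocket of an episode, or a pocket in the interior of an excursion, lies in a single subloop. If it starts where $\omega_i$ starts, it ends no later than the last visit to $y_i$. If it starts later during $\omega_i$, it avoids $y_i$, so again it ends within $\omega_i$. In a path closed at $z$, every pocket with a positive left endpoint avoids $z$. It follows that the depth of an episode is at most the largest depth of its subloops. The depth of a closed path is at most one more than the largest depth of the subloops of its excursions.

Let $\lambda=1/u$. Define $F_\lambda(U,z)=\sum_\omega p(\omega)e^{-\lambda|\omega|}$, summing over paths in $U$ closed at $z$, including the empty one. Let $F_{\lambda,k}$ be the same sum restricted to $\dep(\omega)<k$, and set
\[
f=\log(F_0/F_\lambda),\qquad g_k=\log(F_\lambda/F_{\lambda,k}).
\]
We claim that $b_kg_k\le f$ for all $(U,z)$, where
\[
b_1=\lambda,\qquad b_{k+1}=b_k+\lambda/2+\sqrt{2\lambda(b_k+b_k^2)} .
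\]
For a simple cycle $\gamma$ as above, put
\[
\nu_\gamma=F_\lambda(U,z)\,p(\gamma)e^{-\lambda|\gamma|}\prod_iF_\lambda(U_i,y_i),\qquad
a_\gamma=\sum_if(U_i,y_i),\qquad t_\gamma=\sum_ig_k(U_i,y_i).
\]
We have $F_\lambda=1/(1-E_\lambda)$, where $E_\lambda$ is the corresponding sum over single excursions. Therefore
\[
f\ge1-e^{-f}=F_\lambda(E_0-E_\lambda)=\sum_\gamma\nu_\gamma(e^{\lambda|\gamma|+a_\gamma}-1)
\ge\sum_\gamma\nu_\gamma(\lambda+a_\gamma+a_\gamma^2/2).
\]
Since $F_{\lambda,1}=1$, we have $e^{g_1}=1+\sum_\gamma\nu_\gamma$, which proves the claim for $k=1$.

Let $E'$ be the part of $E_\lambda$ from excursions whose subloops all have depth less than $k$. Then $F_{\lambda,k+1}\ge1/(1-E')$, and so
\[
g_{k+1}\le e^{g_{k+1}}-1\le F_\lambda(E_\lambda-E')=\sum_\gamma\nu_\gamma(1-e^{-t_\gamma}).
\]
By induction, $a_\gamma\ge b_kt_\gamma$. For $t>0$, the inequality $1/(1-e^{-t})\ge1/t+1/2$ gives
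\[
\frac{\lambda+b_kt+b_k^2t^2/2}{1-e^{-t}}\ge b_k+\frac\lambda2+\frac\lambda t+\frac{(b_k+b_k^2)t}2\ge b_{k+1}.
\]
Comparing the two sums term by term proves the claim.

Now condition on the self-avoiding path of the episode. Its subloops are independent, with laws $p(\cdot)/F_0(U_i,y_i)$. Let $a$ and $t$ be the sums of $f$ and $g_k$ along this path. The conditional mean of $e^{-\lambda T}\mathbf 1\{\dep(\xi)\ge k\}$ is at most $e^{-a}(1-e^{-t})\le ae^{-a}/b_k\le1/b_k$. The probability in the lemma is thus at most $e/b_k$.

The recursion gives $\sqrt{b_{k+1}}\ge\sqrt{b_k}+\sqrt{\lambda/2}$. Hence $b_{k_0}\ge1$ for $k_0=\lceil\sqrt{2u}\rceil\le3\sqrt u$. It also gives $b_{k+1}\ge(1+\sqrt{2\lambda})b_k\ge e^{1/(2\sqrt u)}b_k$. For $k\ge k_0$ we obtain the bound $e^{5/2}e^{-k/(2\sqrt u)}$. For $k<k_0$ the assertion is trivial.
\end{proof}

\begin{lemma}\label{lem:depth}
In $\mathfrak M(S,H)$, for every integer $j\ge1$, we have $\E\sum_{t<T}D_t^j\le(Cj)^{2j}HL^j$.
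\end{lemma}

\begin{proof}
\emph{The bound in terms of $H$.} For $u\ge1$, Lemma~\ref{lem:height} with time limit $uH$ and \eqref{eq:kac} give
\[
\Pp(\dep(\xi)\ge u\sqrt H)\le15e^{-\sqrt u/2}.
\]
Integration yields $\E\dep(\xi)^j\le15\cdot4^j(2j)!\,H^{j/2}$. By Cauchy--Schwarz, $\E[T\dep(\xi)^j]\le(Cj)^{2j}H^{1+j/2}$.

\emph{The bound in terms of $S$.} Let $A_j=\E\sum_{t<T}\binom{D_t}j$. Apply \eqref{eq:F} with $F(\omega)=|\omega|$. By exchangeability of the excursions, its left side is $\E\sum_z|I_z|=A_1$. Lemma~\ref{lem:meet} with $y=x$ and \eqref{eq:conc} then give
\begin{equation}\label{eq:A1}
A_1=\sum_\omega p(\omega)h(\omega)\le2H\log(1+S).
\end{equation}

Fix $z$, and write an episode that visits $z$ as $\xi'I_z\xi''$. The prefix $\xi'$ determines $U=U_z$, and the suffix $\xi''$ leaves $U$ before returning to $z$. Any path in $U$ closed at $z$ can stand between them. Given $(\xi',\xi'')$, the block therefore has law $p(\cdot)/\Gamma_U(z,z)$, where $\Gamma_U$ counts only paths inside $U$. Let $\ell$ be its conditional mean length.

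A block with this law, followed by a terminal transition, is an episode of another chain started at $z$. Its states are the $s\in U$ with $\Gamma_U(s,z)>0$. Its transition probabilities are $p(e)\Gamma_U(e^+,z)/\Gamma_U(e^-,z)$, and it terminates from $z$ with probability $1/\Gamma_U(z,z)$. Closed paths keep their weights, so its diagonal Green function is at most $H$. Its blocks at states $y\ne z$ are exactly the blocks of $\xi$ at the states $y\ne z$ first visited inside $I_z$. Let $Z_z$ be their total length.

Repeat the argument for \eqref{eq:A1} in this chain, with $F(\omega)=|\omega|\mathbf 1\{z\notin\omega\}$. Only paths closed at states $x\ne z$ contribute, and the expected numbers of visits to these states sum to at most $\ell$. For every $M\ge1$ we obtain
\begin{equation}\label{eq:inner}
\E[Z_z\mid\xi',\xi'']\le2\ell\log(1+SH/\ell)\le2\ell\log M+2SH/M .
\end{equation}

Let $a(z)$ count the states visited before $z$ whose blocks contain the first visit to $z$. This number depends only on $(\xi',\xi'')$, because $I_z$ avoids all earlier states. Classifying nested families of blocks by their innermost or second innermost member gives
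\[
\sum_t\binom{D_t}j=\sum_z\binom{a(z)}{j-1}|I_z|,\qquad
\sum_t\binom{D_t}{j+1}=\sum_z\binom{a(z)}{j-1}Z_z .
\]
Since $\sum_z\binom{a(z)}{j-1}\le S^j$, inequality \eqref{eq:inner} with $M=S^{j+1}$ yields
\[
A_{j+1}\le2(j+1)A_j\log S+2H.
\]
Hence $A_j\le(Cj)^jH\log^j(2S)$. The inequality $D^j\le j^j\{1+\binom Dj\}$ completes the proof.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:star} and~\ref{lem:forest}}

\begin{proof}[Proof of Lemma~\ref{lem:star}]
The expected remaining length is at most $2+H/2\le H$, and $\sigma^2=\mu(1+\mu)$ with $\mu=H/2$. Each visited outer state $z$ contributes $K_z^2+K_z$ to \eqref{eq:id}, where $K_z$ is the number of self-loops in the first episode to enter it. This contribution has mean $2\sigma^2$. The state is visited with probability $1-(1-1/b)^n\ge1/2$, so $\E R\ge\sigma^2b/n$. Also $0\le R\le\E[2n^{-1}\sum_iT_i^2\mid\cT]$, where the $T_i$ are the episode lengths. Hence $\E R^2\le4\E T^4\le96H^4$.
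\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:forest}]
The choice of $k$ gives $8k^2\le H$ and $S/n\ge e^{3k}-1\ge2^{k+2}$. There are thus at most $S$ states.

The number of excursions from a root has mean $k$ and variance $k(k+1)$. Each descent to depth $i<k$ produces on average one descent to depth $i+1$ before the chain returns to depth $i-1$. An excursion from the root therefore has mean reward $H/(4k)$. So the return from a root has mean $H/4$ and variance at least $H^2/16$. The return from $w$ has variance at least $H^2/4$. It follows that $\sigma\ge H/4$.

The expected length from a root is $2k^2+H/4+1$. The expected time from depth $i$ to depth $i-1$ is $2(k-i)+1+H/(4k)$, and these times sum to $k^2+H/4$. The expected remaining length from any state is thus at most $3k^2+H/2+2\le H$.

For a non-root vertex $y$, let $c_y$ count the observed transitions from its parent to $y$. The reverse count is the same, because episodes leave a tree only at its root. Between the root and the leaves, the regenerated chain is therefore the random walk with conductances $c_y$. Let $\mathcal C_x$ be the effective conductance between a root $x$ and the visited leaves of its tree, with $\mathcal C_x=0$ if there are none. At each visit to $x$, the chain starts an excursion that reaches a leaf with probability $\mathcal C_x/N_x$. The mean number of visits is $N_x/n$, so
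\[
\hat\beta\le\frac1n\sum_x\mathcal C_x .
\]
Let $Z_{x,j}$ be the sum of $c_y$ over the depth-$j$ vertices of this tree that have a visited leaf below them. For different $j$, the corresponding edges form disjoint cutsets between $x$ and the visited leaves. The Nash-Williams inequality \cite[Section 2.5]{LP} states that the effective resistance is at least the sum of the reciprocal total conductances of disjoint cutsets. With the inequality between harmonic and arithmetic means, it gives
\[
\mathcal C_x\le\frac{16}{k^2}\sum_{k/4<j\le k/2}Z_{x,j}.
\]

Fix a vertex $y$ at such a depth $j$. Then $\E c_y=\alpha k2^{-j}\le1$, since $k\le2^{k/4}$. Given $c_y$, the sojourns in the subtree of $y$ are independent, and each reaches a leaf with probability $1/(k-j+1)\le2/k$. So $y$ contributes at most $(2/k)\E c_y^2$ to $\E Z_{x,j}$.

Starting from the ancestor of $y$ at depth $i\ge1$, the chain descends into $y$ on average $2^{i-j}$ times before it reaches depth $i-1$. Starting from the root, it does so $k2^{-j}$ times on average. After any descent into $y$, the expected number of further descents in that episode is thus at most $\sum_{1\le i<j}2^{i-j}+k2^{-j}\le2$. Independence of the episodes now gives
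\[
\E c_y^2\le5\E c_y+(\E c_y)^2\le6\E c_y .
\]
There are $n2^j$ vertices at depth $j$, so $\E\sum_xZ_{x,j}\le12n\alpha$. Therefore $\E\hat\beta\le(16/k^2)(k/4)\,12\alpha=48\alpha/k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mom}}

For an entry $e$ of $\cT$, let $X_e$ count its uses in a regenerated episode. Let $\mathcal B$ be the list of all episodes, blocks $I_z$ and excursions $J_{z,l}$ of the data. Identity \eqref{eq:id} says that
\[
n\,\E^*\Big(\sum_er(e)X_e\Big)^2=\E\Big[\sum_{B\in\mathcal B}r(B)^2\,\Big|\,\cT\Big]
\]
for every reward vector $r$. Comparing coefficients gives
\[
Q(e,f):=n\,\E^*[X_eX_f]=\E\big[\#\{B\in\mathcal B:e,f\in B\}\mid\cT\big].
\]
Let $g(e,f)$ be the expected number of uses of $f$ from a use of $e$ onward, including that use. Since $\E^*X_e=1/n$, we have $g(e,f)\le Q(e,f)$. Counting ordered times as in \eqref{eq:kac},
\[
\E^*(T^*)^m\le\frac{m!}n\mathbf 1^\top g^{m-1}\mathbf 1\le\frac{m!}n\mathbf 1^\top Q^{m-1}\mathbf 1\le\frac{m!}n\sum_e\rho(e)^{m-1},
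\qquad\rho=Q\mathbf 1.
\]
For the last inequality, let $(Y_i)$ be the stationary chain with kernel $Q(e,f)/\rho(e)$ and marginal law proportional to $\rho$. This law is invariant because $Q$ is symmetric. Then $\mathbf 1^\top Q^{m-1}\mathbf 1=(\sum_e\rho(e))\,\E\prod_{i=1}^{m-2}\rho(Y_i)$, and H\"older's inequality applies.

Let $T(e)$ be the length of the episode that contains $e$, and $D(e)$ the number of blocks that contain $e$. Then $\rho(e)\le\E[T(e)(1+2D(e))\mid\cT]$. Deleting earlier episodes can only add or enlarge the blocks of a given episode. Jensen's inequality therefore gives, in terms of a single episode,
\begin{equation}\label{eq:mom}
\E(T^*)^m\le m!\,\E\sum_{t<T}T^{m-1}(1+2D_t)^{m-1}.
\end{equation}
By Cauchy--Schwarz, \eqref{eq:kac} and Lemma~\ref{lem:depth}, the right side is at most
\[
m!\,(\E T^{2m-1})^{1/2}\Big(\E\sum_{t<T}(1+2D_t)^{2m-2}\Big)^{1/2}\le(Cm)^{4m}H^mL^{m-1}.
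\]

For the lower bound, take the forest with $\alpha=1$. Then $\E G^*=H/4$ and $\Pp(G^*>0)\le48/k$. H\"older's inequality gives
\begin{equation}\label{eq:low}
\E(G^*)^m\ge(H/4)^m(k/48)^{m-1},
\end{equation}
and $k\ge\Lambda/4$. \qed

\subsection{Proof of Theorem~\ref{thm:var}}

\emph{Upper bound.} Theorem~\ref{thm:mom} with $m=2$ gives $\E R\le\E(T^*)^2\le CH^{5/2}$. For the other bound, \eqref{eq:loop} and $0\le r(\omega)\le|\omega|$ give
\[
n\,\E R\le2\sum_\omega p(\omega)\,|\omega|\min\{1,nh(\omega)\}.
\]
A closed path with one of its $|\omega|$ times marked splits into paths $\omega_1:x\to y$ and $\omega_2:y\to x$. We have $h(\omega)\le h(\omega_1)+h(\omega_2)$. Extending the sum to all such pairs and using symmetry,
\[
n\,\E R\le4\sum_{x,y}\Gamma(x,y)\sum_{\omega_2:y\to x}p(\omega_2)\min\{1,nh(\omega_2)\}.
\]
Now apply Lemma~\ref{lem:meet}, the bound $\sum_y\Gamma(x,y)\le H$, and \eqref{eq:conc} with $\ell=H$ and $a=H/n$. The result is $\E R\le8H^2\log(1+S/n)$.

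\emph{Lower bound.} Since $\Lambda\le S/n$, the star gives $\E R\ge H^2\min\{1,\Lambda\}/8$. This suffices when $\Lambda$ is at most any fixed constant. For large $\Lambda$, take the forest with $\alpha=1$. By \eqref{eq:low} and \eqref{eq:kac},
\[
\E R=\E(G^*)^2-\E G^2\ge H^2(k/768-2)\ge cH^2\Lambda .
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:cov}}

Along every admissible sequence, \eqref{eq:kac} and Lyapunov's theorem give $\sqrt n(\hat v-v)/\sigma\Rightarrow N(0,1)$. By \eqref{eq:rb},
\begin{equation}\label{eq:ratio}
\hat\sigma_\MB^2/\sigma^2=1+R/\sigma^2+o_p(1),\qquad R\ge0 .
\end{equation}

\emph{Part 2.} The hypothesis implies $L\log^4n=o(\sqrt n)$. Fix $\eta>0$ and take $m=\lceil\log n\rceil$. Since $\E^*|G^*-\hat v|^m\le2\E^*(T^*)^m$, Theorem~\ref{thm:mom} gives
\[
\E\Big[(G^*-\hat v)^2\,\mathbf 1\{|G^*-\hat v|>\eta\sqrt nH\}\Big]
\le\frac{2\eta^2nH^2}L\Big(\frac{(Cm)^4L}{\eta\sqrt n}\Big)^m=o(H^2).
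\]
By \eqref{eq:ratio}, $\hat\sigma_\MB\ge\kappa H/2$ with probability tending to one. The conditional Lindeberg condition therefore holds in probability. With $\Phi$ the standard normal distribution function, we obtain
\begin{equation}\label{eq:clt}
\sup_t\big|\Pp^*\big(\sqrt n(\hat v^*-\hat v)\le t\hat\sigma_\MB\big)-\Phi(t)\big|\xrightarrow{p}0 .
\end{equation}
The endpoints of $\mathrm{CI}(\delta)$ are thus $\hat v\pm\{\Phi^{-1}(1-\delta/2)+o_p(1)\}\hat\sigma_\MB/\sqrt n$. The coverage bound follows from \eqref{eq:ratio}. The length bound follows from \eqref{eq:ratio}, Theorem~\ref{thm:var} and Markov's inequality.

If $\Lambda\to\infty$, take the forest with $\alpha=1$ for all large $n$. Cauchy--Schwarz gives $\hat v^2\le\hat\beta\,(\hat\sigma^2_\MB+\hat v^2)$. Here $\hat v/H\to1/4$ in probability and $\hat\beta=O_p(1/\Lambda)$. Hence $\Lambda\sigma^2/\hat\sigma^2_\MB=O_p(1)$. This proves both remaining assertions.

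\emph{Part 1.} If $S=o(n)$, then $\Lambda\to0$. So \eqref{eq:clt} holds and, by Theorem~\ref{thm:var}, $R/\sigma^2\to0$ in probability. Consistency follows from \eqref{eq:ratio}.

Otherwise, take the star, and pass to a subsequence on which $b/n\ge\epsilon>0$. In the star $D_t\le1$, so \eqref{eq:mom} gives $\E(T^*)^3\le CH^3$. The Berry--Esseen theorem then yields \eqref{eq:clt}. By Lemma~\ref{lem:star} and the Paley--Zygmund inequality, $\Pp(R\ge\epsilon\sigma^2/2)$ is bounded away from zero. On this event, \eqref{eq:ratio} shows that the variances of the two normal approximations have ratio at least $1+\epsilon/2+o_p(1)$. Their Kolmogorov distance does not tend to zero in probability, so consistency fails.

\emph{Part 3.} For all large $n$, take the forest with $\alpha=\min\{1,(k/n^{3/2})^{1/2}\}$. Since $k/\sqrt n\to\infty$,
\[
\alpha\sqrt n\to\infty,\qquad n\alpha/k\to0 .
\]
Split $\hat v=\hat v_w+\hat v_{\rm leaf}$ according to where the rewards are earned, and split $\hat v^*$ in the same way. We use three facts.
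\begin{itemize}
\item By Lemma~\ref{lem:forest} and a union bound, $\Pp(\hat v^*_{\rm leaf}\ne0)\le48n\alpha/k\to0$.
\item The variable $\hat v_{\rm leaf}$ has mean $\alpha H/4$ and variance at most $2\alpha H^2/n$. So $\hat v_{\rm leaf}/(\alpha H)\to1/4$ in probability.
\item Apply \eqref{eq:id} with only the reward at $w$ retained. Only the block at $w$ contributes, with mean at most $H(1+H/2)$. So $\E(\hat v_w^*-\hat v_w)^2\le CH^2/n=o(\alpha^2H^2)$.
\end{itemize}
Together they show that $(\hat v^*-\hat v)/(\alpha H)\to-1/4$ in probability under the joint law. By Markov's inequality, the conditional law also concentrates at $-1/4$, in probability. Hence both $q_{\delta/2}$ and $q_{1-\delta/2}$ equal $-\alpha H\{1/4+o_p(1)\}$.

On the other hand, $\hat v-v=O_p(H/\sqrt n)=o_p(\alpha H)$. With probability tending to one, $\mathrm{CI}(\delta)$ therefore lies strictly above $v$, and the percentile interval lies strictly below $v$. \qed

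\begin{thebibliography}{99}\small
\bibitem{AB} Addario-Berry, L. (2019). Most trees are short and fat. \emph{Probab. Theory Related Fields} 173, 1--26.
\bibitem{AF} Athreya, K. B. and Fuh, C. D. (1992). Bootstrapping Markov chains: countable case. \emph{J. Statist. Plann. Inference} 33, 311--331.
\bibitem{BGL} Benjamini, I., Gurel-Gurevich, O. and Lyons, R. (2007). Recurrence of random walk traces. \emph{Ann. Probab.} 35, 732--738.
\bibitem{BC} Bertail, P. and Cl\'emen\c con, S. (2006). Regenerative block bootstrap for Markov chains. \emph{Bernoulli} 12, 689--712.
\bibitem{GO} Gr\"unew\"alder, S. and Obermayer, K. (2011). The optimal unbiased value estimator and its relation to LSTD, TD and MC. \emph{Mach. Learn.} 83, 289--330.
\bibitem{HPS} Hall, C., Puder, D. and Sawin, W. F. (2018). Ramanujan coverings of graphs. \emph{Adv. Math.} 323, 367--410.
\bibitem{Hanna} Hanna, J. P., Stone, P. and Niekum, S. (2017). Bootstrapping with models: confidence intervals for off-policy evaluation. \emph{AAMAS}.
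\bibitem{Hao} Hao, B., Ji, X., Duan, Y., Lu, H., Szepesv\'ari, C. and Wang, M. (2021). Bootstrapping fitted Q-evaluation for off-policy inference. \emph{ICML}.
\bibitem{Kandel} Kandel, D., Matias, Y., Unger, R. and Winkler, P. (1996). Shuffling biological sequences. \emph{Discrete Appl. Math.} 71, 171--185.
\bibitem{KP} Kulperger, R. J. and Prakasa Rao, B. L. S. (1989). Bootstrapping a finite state Markov chain. \emph{Sankhy\=a A} 51, 178--191.
\bibitem{LL} Lawler, G. F. and Limic, V. (2010). \emph{Random Walk: A Modern Introduction}. Cambridge University Press.
\bibitem{LeJan} Le Jan, Y. (2014). Markov loops, free field and Eulerian networks. arXiv:1405.2879.
\bibitem{LP} Lyons, R. and Peres, Y. (2016). \emph{Probability on Trees and Networks}. Cambridge University Press.
\bibitem{Su} Su, Z., Banerjee, I. and Klabjan, D. (2026). Model-based bootstrap of controlled Markov chains. arXiv:2605.12410.
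\bibitem{TC} \emph{Transition counts, stationary responses and the bootstrap for countable Markov chains}. Preprint, arXiv:2612.42987.
\bibitem{Wang} Wang, W., Li, Y., Wu, X. and Jing, B. (2026). Model-based bootstrap for offline policy evaluation in tabular reinforcement learning. arXiv:2609.20389.
\bibitem{Whittle} Whittle, P. (1955). Some distribution and moment formulae for the Markov chain. \emph{J. Roy. Statist. Soc. B} 17, 235--242.
\end{thebibliography}

\end{document}
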